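# A Short Proof of the Finite-Time Bounds for Mixing-Regularized Q-Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Regularizing toward an $m$-step mixing policy makes the average-reward Bellman operator contract in span, but only after $m$ applications and at a rate that depends on the size of the iterates. Roger et al. (2026) derive finite-time bounds for Q-learning from this property by cutting time into blocks and tracking a noiseless flow through each block. We replace that construction with one induction, which bounds the error after multiplication by any product of policy kernels. Together with standard concentration, it proves their synchronous theorem and their single-trajectory theorem under the original assumptions, with equal or better constants. The synchronous sample complexity also improves from $m^4$ to $m^3$. The only external results used are the Azuma–Hoeffding inequality and, for existence of the target, Brouwer's theorem.

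## 1 Introduction

When the Bellman operator contracts in one step, Q-learning has a short analysis: subtract a running average of the noise and solve a scalar recursion. Average-reward problems need not have such a contraction. Roger et al. (2026) obtain a local, $m$-step substitute through regularization. Their main theorem turns it into a high-probability bound for synchronous Q-learning, and a companion theorem treats learning along one trajectory.

However, a Q-learning update applies the operator only once, with a small weight and with noise. The original proof bridges this gap with two levels of time blocks, a Jacobian estimate for each block, a restarted noiseless flow, a tracking bound and an exit-time argument. We ask:

*Can the $m$-step contraction be used one update at a time?*

It can, by strengthening the induction hypothesis. Our contributions are:

- **A pathwise bound.** One deterministic induction (Lemma 2) shows that the initial error decays, that noise is amplified by at most the effective horizon, and that the iterates stay in the region where the contraction holds.
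- **Both learning theorems at full strength.** Theorems 1 and 2 below imply Theorems 1 and 2 of Roger et al., including their explicit constants (Remarks 1 and 2). In the synchronous case we save a factor $\sqrt m$ in the noise term and a factor $m$ in the number of samples.
- **A self-contained argument.** We assume no lemma of the original paper. We prove the contraction property and the existence of the target, and we never differentiate the operator.

## 2 Background on Regularized Average-Reward MDPs

### 2.1 Kernels and seminorms

Let $(\mathcal S,\mathcal A,p,r)$ be a finite MDP with deterministic rewards, and put $\mathcal X:=\mathcal S\times\mathcal A$. Write $P$ for the $\mathcal X\times\mathcal S$ matrix with entries $p(s'|x)$. A policy $\pi$ defines the stochastic matrix $K_\pi(s',a'|x):=p(s'|x)\pi(a'|s')$ on $\mathcal X$. Inequalities between arrays are entrywise, and $Q_s$, $\pi_s$ stand for $Q(s,\cdot)$, $\pi(\cdot|s)$.

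We use the seminorms
$$\|U\|_{\rm sp}:=\max U-\min U,\qquad \|Q\|_{\rm asp}:=\max_s\|Q_s\|_{\rm sp}\le\|Q\|_{\rm sp}.$$
We write $U\equiv U'$ when $U-U'$ is a constant vector. Stochastic matrices preserve this relation and do not increase the span. The centering map $\Pi$ subtracts the mean entry, so $\Pi Q\equiv Q$.

### 2.2 The regularized operator

Given a temperature $\tau$ and regularizers $\Omega_s:\Delta(\mathcal A)\to\mathbb R\cup\{+\infty\}$, define (Geist et al., 2019)
$$\Omega^*(Q)(s):=\max_{\pi_s\in\Delta(\mathcal A)}\{\langle\pi_s,Q_s\rangle-\tau\Omega_s(\pi_s)\},\qquad \mathcal T_\Omega(Q):=r+P\,\Omega^*(Q).$$
The maximizers form the greedy policy $\pi_{\Omega,Q}$. They exist and are unique under Assumption 2.

## 3 Mixing-Regularized MDPs

The hypotheses are those of Roger et al. Appendix B contains the proofs for this section.

### 3.1 Assumptions

**Assumption 1 (Mixing reference policy).** For some full-support policy $\mu$, integer $m\ge1$, number $\beta_m\in(0,1]$ and full-support $\nu\in\Delta(\mathcal S)$,
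$$(K_\mu^{m-1}P)(s'|x)=\sum_{a'}K_\mu^m(s',a'|x)\ge\beta_m\nu(s')\qquad\text{for all }x,s'.$$
Set $\eta_{\min}:=\min_{s,a}\nu(s)\mu(a|s)$.

**Assumption 2 (Regularity).** We have $\tau>0$, and each $\Omega_s$ is proper, closed and strongly convex.

**Assumption 3 (Admissibility).** Each $\Omega_s(\mu_s)$ is finite.

Let $\gamma_\Omega(R)\in[0,1]$ be the largest $\gamma$ such that $\pi_{\Omega,Q}\ge\gamma\mu$ whenever $\|Q\|_{\rm asp}\le R$. The last hypothesis is
$$\gamma_\Omega(R)>0\quad\text{for all finite }R\ge0.\tag{P1}$$
Assumptions 1–3 and (P1) are in force throughout.

### 3.2 Mixing properties

For $\gamma\in(0,1]$, let $\mathcal K_\gamma:=\{K_\pi:\pi\ge\gamma\mu\}$. Empty products of matrices are the identity, and $0^0=1$.

**Lemma 1 (Kernels of regularized policies).**

(i) *Factorization:* if $\|Q\|_{\rm asp},\|Q'\|_{\rm asp}\le R$, there is a policy $\pi\ge\gamma_\Omega(R)\mu$ with
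$$\Omega^*(Q)(s)-\Omega^*(Q')(s)=\langle\pi_s,Q_s-Q'_s\rangle\quad\text{for all }s.$$
In particular, $\mathcal T_\Omega(Q)-\mathcal T_\Omega(Q')=K_\pi(Q-Q')$.

(ii) *Contraction:* if $M$ is a product of $k\ge0$ matrices from $\mathcal K_\gamma$, then for all $U$,
$$\|MU\|_{\rm sp}\le(1-\beta_m\gamma^{m-1})^{\lfloor k/m\rfloor}\|U\|_{\rm sp}.$$

(iii) *Coverage:* every entry of a product of $m$ matrices from $\mathcal K_\gamma$ is at least $\beta_m\gamma^m\eta_{\min}$.

**Proposition 1 (The target).** There is a $Q^*_\Omega$ with $\mathcal T_\Omega(Q^*_\Omega)\equiv Q^*_\Omega$, and any two such vectors differ by a constant.

## 4 Algorithms and Finite-Time Analysis

We first state a bound that holds along every path, and then apply it to the two algorithms. The proofs are in Appendix C.

Fix an initial table $Q_0$, a budget $T\ge1$ and $\delta\in(0,1)$. Write $e_t:=\|Q_t-Q^*_\Omega\|_{\rm sp}$. As in the original paper, assume $e_0>0$ and set
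$$\bar\gamma:=\gamma_\Omega(\|Q^*_\Omega\|_{\rm asp}+2e_0),\qquad \tilde\beta:=\beta_m\bar\gamma^{m-1},$$
$$\bar w:=\|Q^*_\Omega\|_{\rm sp}+2e_0+\|\Omega^*(0)\|_{\rm sp},\qquad \iota:=\log\frac{6|\mathcal X|(T+1)}{\delta}.$$
The contraction factors of Lemma 1.(ii) at $\gamma=\bar\gamma$, and their sum, the effective horizon, are
$$c_k:=(1-\tilde\beta)^{\lfloor k/m\rfloor},\qquad H:=\sum_{k\ge0}c_k=\frac m{\tilde\beta}.$$

### 4.1 A pathwise bound

**Lemma 2 (Pathwise error bound).** Let $\alpha\in(0,1]$ and $0\le z\le e_0/H$. Let $Q_1,\dots,Q_n$ and $W_0,\dots,W_{n-1}$ be vectors in $\mathbb R^{\mathcal X}$ such that
$$Q_{t+1}\equiv(1-\alpha)Q_t+\alpha\big(\mathcal T_\Omega(Q_t)+W_t\big)\qquad\text{whenever }t<n\text{ and }e_t\le2e_0.\tag{1}$$
Define $Z_0:=0$ and $Z_{t+1}:=(1-\alpha)Z_t+\alpha W_t$. If $\|Z_t\|_{\rm sp}\le z$ for all $t\le n$, then for all $t\le n$,
$$e_t\le e_0\,\mathbb E[c_{N_t}]+Hz\le2e_0,\qquad N_t\sim\mathrm{Bin}(t,\alpha).\tag{2}$$

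The statement is deterministic, and the expectation only abbreviates a binomial sum.

The idea is that $D_t:=Q_t-Q^*_\Omega-Z_t$ obeys
$$D_{t+1}\equiv(1-\alpha)D_t+\alpha K(D_t+Z_t)$$
for some $K\in\mathcal K_{\bar\gamma}$. A single $K$ need not contract, so we bound $\|MD_t\|_{\rm sp}$ for all products $M$ at once. The induction closes because $MK$ is again such a product.

### 4.2 Synchronous Ω-regularized Q-learning

At iteration $t$, the algorithm draws a fresh sample $s'_t(x)\sim p(\cdot|x)$ for every $x\in\mathcal X$ and sets
$$Q_{t+1}:=\Pi\big[(1-\alpha)Q_t+\alpha Y_t\big],\qquad Y_t(x):=r(x)+\Omega^*(Q_t)(s'_t(x)).$$
Everything below also holds if $\Pi$ is omitted.

**Theorem 1 (Synchronous Q-learning).** Put $\alpha_*(u):=u^2/(2H^2\bar w^2\iota)$, and let $0<\alpha\le\alpha_*(e_0)$. With probability at least $1-\delta$, for all $t\le T$, we have $e_t\le2e_0$ and
$$e_t\le\frac{\exp(-\alpha t/(2H))}{1-\tilde\beta/2}\,e_0+H\bar w\sqrt{2\alpha\iota}.\tag{3}$$
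For $\varepsilon\in(0,e_0)$, this gives $e_T\le\varepsilon$ whenever
$$\alpha\le\alpha_*(\varepsilon/2)\qquad\text{and}\qquad T\ge\frac{2H}{\alpha}\log\frac{2e_0}{(1-\tilde\beta/2)\varepsilon}.$$
Hence $\tilde O\big(|\mathcal S||\mathcal A|\,m^3\bar w^2/(\tilde\beta^3\varepsilon^2)\big)$ transitions suffice.

**Remark 1 (The original statement follows).** Let $C:=3(2+\tilde\beta)(1+9m)\sqrt m$. Theorem 1 of Roger et al. uses the step-size threshold $\alpha(u)=\tilde\beta^2u^2/(C^2\bar w^2\iota)$. It asserts the same containment, together with
$$e_T\le\frac{(1-\tilde\beta/2)^{2\alpha T/(9m)}}{1-\tilde\beta/2}\,e_0+\frac{C\bar w}{\tilde\beta}\sqrt{\alpha\iota}.$$
Our threshold and noise term are obtained by replacing $C$ with $\sqrt2\,m\le C$. For the first term, $\exp(-\tilde\beta)\le1-\tilde\beta/2$ on $[0,1]$ gives
$$\exp(-\alpha T/(2H))\le(1-\tilde\beta/2)^{\alpha T/(2m)}\le(1-\tilde\beta/2)^{2\alpha T/(9m)}.$$
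Their condition on $T$ has $9H$ in place of $2H$, so their parameter choices satisfy ours.

### 4.3 Epoch Ω-regularized Q-learning

This algorithm runs along one trajectory. In epoch $j$ it follows $\pi_{\Omega,Q_j}$ until it has observed $B$ transitions out of every pair. It then sets $Q_{j+1}:=\Pi Y_j$, where $Y_j(x)$ is the average of $r(x)+\Omega^*(Q_j)(s')$ over the first $B$ successors $s'$ of $x$ in that epoch. Let $J(T)$ count the epochs finished within $T$ transitions.

**Theorem 2 (Epoch Q-learning).** Put $B_*(u):=2H^2\bar w^2\iota/u^2$, and let $B\ge B_*(e_0)$ be an integer. Set
$$q:=\bar\gamma\tilde\beta\eta_{\min},\qquad L:=m\big\lceil(\sqrt B+\sqrt\iota)^2/q\big\rceil+1.$$
With probability at least $1-\delta$, each of the first $T$ epochs takes at most $L$ transitions, so that $J(T)\ge\lfloor T/L\rfloor$, and
$$e_j\le(1-\tilde\beta)^{\lfloor j/m\rfloor}e_0+H\bar w\sqrt{2\iota/B}\le2e_0\qquad\text{for all }j\le J(T).\tag{4}$$
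For $\varepsilon\in(0,e_0)$, this gives $e_{J(T)}\le\varepsilon$ whenever
$$B\ge B_*(\varepsilon/2)\qquad\text{and}\qquad T\ge mL\big\lceil\tilde\beta^{-1}\log(2e_0/\varepsilon)\big\rceil.$$
Hence $\tilde O\big(m^4\bar w^2/(\tilde\beta^4\bar\gamma\eta_{\min}\varepsilon^2)\big)$ transitions suffice.

**Remark 2 (The original statement follows).** Theorem 2 of Roger et al. has the batch threshold $4B_*(u)$ and twice the noise term of (4). Its contraction term, its $L$ and its condition on $T$ are the same as ours.

## 5 Related Work

**Proofs by blocks.** The only earlier proof of these theorems that we know is that of Roger et al. (2026), which Table 1 compares with ours. The transfer of mixing in Lemma 1.(ii)–(iii) is their idea, and our bound on the epoch length is a condensed form of their Chernoff argument. They also expand relaxed updates over Bernoulli choices, for the Jacobian of a noiseless block. Our $N_t$ plays that role for the whole noisy run. Kar et al. (2026) likewise compare noisy and noiseless blocks, for relative value iteration Q-learning.

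Removing the blocks accounts for the better rate. Noise summed over a block of about $m/\alpha$ updates has size $\sqrt{m\alpha}$, whereas $Z_t$ has size $\sqrt\alpha$. Both proofs then amplify the noise by a factor of order $H$.

*Table 1: The steps in the two proofs of Theorem 1.*

| Step | Roger et al. (2026) | This paper |
|---|---|---|
| Target exists | Vanishing discount (Appendix G.3) | Brouwer's theorem on one convex set |
| Linearization | Smoothness of $\Omega^*$, path integral, mean value inequality | Two inequalities from the definition of $\Omega^*$ |
| Initial error decays | Sub-blocks, blocks and Jacobians (Lemmas H.1–H.9) | Lemma 2 |
| Noise propagates | Restarted flows and tracking (Lemmas H.10, H.13) | The same induction |
| Iterates stay in the ball | Exit time and induction over blocks (Proposition H.1) | The same induction |
| Concentration | Maximal Azuma–Hoeffding in each block | Azuma–Hoeffding for $Z_t$ |

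**Averaged noise.** Subtracting $Z_t$ is a standard device that goes back at least to Tsitsiklis (1994). Wainwright (2019) uses it for pathwise bounds under one-step contraction, and Bravo & Cominetti (2024) use it for nonexpansive maps. Lemma 2 is a local, multi-step counterpart of Wainwright's bound. Switching the noise off when an iterate is too large, and then arguing by induction, is also known; see Chandak (2026).

**Products of kernels.** For the hard maximum, Chen et al. (2026) and Lee (2026) write Bellman differences through a single randomized policy, and Lemma 1.(i) is the regularized analogue. Both then study worst-case products of the resulting matrices, in the tradition of Rota & Strang (1960).

The closest construction to ours is that of Chen et al. They take a weighted maximum of spans $\|MU\|_{\rm sp}$ over products $M$, and obtain a seminorm in which a lazy Bellman operator contracts in one step. Their theorem concerns a different algorithm under a reachability assumption. We use the same spans but keep them separate. There are then no weights to choose, no new seminorm to show contractive, and no conversion back to the span. In particular, the coefficient of $e_0$ in (2) is at most one, which makes the containment in the ball of radius $2e_0$ immediate.

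**Existence of the target.** Proposition 1 rests on the boundedness in span of $\{Q:\mathcal T_\Omega(Q)\le Q+b\mathbf 1\}$. This idea comes from the nonlinear Perron–Frobenius theorem of Gaubert & Gunawardena (2004). Here the set is convex, so Brouwer's theorem completes the argument.

## 6 Discussion and Limitations

The proof of Lemma 2 uses two facts about the operator: near the target its differences factor through a family of matrices, and products from that family have summable contraction factors. It also needs all pairs to share a step size, so it does not directly cover fully asynchronous updates. We have not revisited the bias bounds, the planning results or the general step-size schedules of Roger et al., none of which is needed here. We do not claim that the factor $H^3$ in Theorem 1 is optimal.

## A Mathematical Background

**Azuma–Hoeffding inequality** (Roch, 2024, Theorem 3.2.1). Let $X_1,\dots,X_n$ be martingale differences. Suppose that each $X_i$ lies in an interval determined by the past, of length at most a constant $\ell_i$, and that $\sum_i\ell_i^2\le v$. Then for $u>0$,
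$$\mathbb P\Big(\Big|\sum_iX_i\Big|\ge u\Big)\le2\exp(-2u^2/v).$$
If every coordinate of a random vector $Z\in\mathbb R^{\mathcal X}$ is such a sum, then taking $u=\sqrt{v\iota/2}$ and a union bound gives
$$\mathbb P\big(\|Z\|_{\rm sp}>\sqrt{2v\iota}\big)\le2|\mathcal X|\exp(-\iota).\tag{A.1}$$

**Brouwer's theorem.** A continuous map from a nonempty compact convex subset of $\mathbb R^d$ into itself has a fixed point.

## B Proofs for Section 3

### B.1 Proof of Lemma 1

(i). Insert each greedy policy into the maximization that defines the other value. This gives
$$\langle\pi_{\Omega,Q'}(\cdot|s),Q_s-Q'_s\rangle\le\Omega^*(Q)(s)-\Omega^*(Q')(s)\le\langle\pi_{\Omega,Q}(\cdot|s),Q_s-Q'_s\rangle.$$
The middle term therefore equals $\langle\pi_s,Q_s-Q'_s\rangle$ for some convex combination $\pi_s$ of the two greedy distributions. Both dominate $\gamma_\Omega(R)\mu_s$, so $\pi_s$ does too. Applying $P$ gives the identity for $\mathcal T_\Omega$.

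(ii) and (iii). A product $M=K_{\pi_1}\cdots K_{\pi_m}$ has entries $M(s',a'|x)=A(s'|x)\pi_m(a'|s')$, where
$$A:=K_{\pi_1}\cdots K_{\pi_{m-1}}P\ge\gamma^{m-1}K_\mu^{m-1}P.$$
By Assumption 1, every row of $M$ dominates $\beta_m\gamma^{m-1}\phi$, where $\phi$ is the probability vector $\phi(s',a'):=\nu(s')\pi_m(a'|s')\ge\gamma\eta_{\min}$. This proves (iii).

Subtracting $\beta_m\gamma^{m-1}\phi$ from every row changes $MU$ only by a constant vector. It leaves a nonnegative matrix with row sums $1-\beta_m\gamma^{m-1}$, which proves (ii) for $k=m$. For general $k$, apply this to $\lfloor k/m\rfloor$ consecutive groups of $m$ factors. The remaining factors do not increase the span. ∎

### B.2 Proof of Proposition 1

By its definition, $\mathcal T_\Omega$ is monotone and commutes with adding constants. Its coordinates are finite convex functions, hence continuous. Inserting $\mu$ into the maximization defining $\Omega^*$ and using Assumption 3, we find a constant $b$ with $\mathcal T_\Omega(Q)\ge K_\mu Q-b\mathbf 1$ for all $Q$. Enlarge $b$ so that also $\mathcal T_\Omega(0)\le b\mathbf 1$. The set
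$$\mathcal C:=\{Q:\ \Pi Q=Q,\ \ \mathcal T_\Omega(Q)\le Q+b\mathbf 1\}$$
is closed, convex and contains $0$. Applying $\mathcal T_\Omega$ to its defining inequality shows that $\Pi\mathcal T_\Omega$ maps $\mathcal C$ into itself.

For $Q\in\mathcal C$ we have $K_\mu Q\le Q+2b\mathbf 1$, hence $K_\mu^mQ\le Q+2mb\mathbf 1$. Evaluate this at a minimizer $x$ of $Q$ and use Lemma 1.(iii) with $\gamma=1$:
$$\beta_m\eta_{\min}\|Q\|_{\rm sp}\le\sum_yK_\mu^m(y|x)\big(Q(y)-Q(x)\big)\le2mb.$$
Since its elements have mean zero, $\mathcal C$ is bounded. Brouwer's theorem gives a fixed point $Q^*_\Omega$ of $\Pi\mathcal T_\Omega$, which is a solution.

By Lemma 1.(i) and (P1), the difference $U$ of two solutions satisfies $U\equiv KU$ for some $K\in\mathcal K_\gamma$ with $\gamma>0$. Then $U\equiv K^mU$, and Lemma 1.(ii) forces $\|U\|_{\rm sp}=0$. ∎

## C Proofs for Section 4

### C.1 Proof of Lemma 2

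Let $D_t:=Q_t-Q^*_\Omega-Z_t$. We show by induction on $t\le n$ that, for every $k\ge0$ and every product $M$ of $k$ matrices from $\mathcal K_{\bar\gamma}$,
$$\|MD_t\|_{\rm sp}\le b_t(k):=e_0\,\mathbb E[c_{k+N_t}]+z\sum_{i>k}c_i.\tag{C.1}$$
For $t=0$ this follows from Lemma 1.(ii).

Suppose (C.1) holds at time $t$. Taking $k=0$ and using $c_0=1$,
$$e_t\le b_t(0)+z=e_0\,\mathbb E[c_{N_t}]+Hz\le2e_0,$$
which is (2).

If $t<n$, the update (1) therefore applies. Also $\|Q_t\|_{\rm asp}\le\|Q^*_\Omega\|_{\rm asp}+2e_0$, so Lemma 1.(i) gives $K\in\mathcal K_{\bar\gamma}$ with $\mathcal T_\Omega(Q_t)\equiv Q^*_\Omega+K(D_t+Z_t)$. Subtracting $Q^*_\Omega+Z_{t+1}$ from (1) cancels $W_t$ and leaves
$$D_{t+1}\equiv(1-\alpha)D_t+\alpha K(D_t+Z_t).$$
Multiply by $M$. Since $MK$ is a product of $k+1$ matrices from $\mathcal K_{\bar\gamma}$, the induction hypothesis and Lemma 1.(ii) give
$$\|MD_{t+1}\|_{\rm sp}\le(1-\alpha)\,b_t(k)+\alpha\big(b_t(k+1)+c_{k+1}z\big)=b_{t+1}(k).$$
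The equality holds because $N_{t+1}$ has the law of $N_t$ plus an independent Bernoulli($\alpha$) variable. ∎

### C.2 Proof of Theorem 1

*Noise.* Lemma 1.(i) with $Q'=0$ gives $\|\Omega^*(Q)-\Omega^*(0)\|_{\rm sp}\le\|Q\|_{\rm sp}$. Hence
$$\|\Omega^*(Q)\|_{\rm sp}\le\bar w\qquad\text{whenever }\|Q-Q^*_\Omega\|_{\rm sp}\le2e_0.\tag{C.2}$$
Note that $\alpha<1$, because $\bar w\ge2e_0$ and $H,\iota\ge1$. Define
$$W_t:=\mathbb 1_{\{e_t\le2e_0\}}\big(Y_t-\mathcal T_\Omega(Q_t)\big),$$
so that (1) holds on every path. Given the samples before iteration $t$, each $W_t(x)$ has mean zero and, by (C.2), lies in a known interval of length at most $\bar w$. Moreover,
$$Z_t=\sum_{i<t}\alpha(1-\alpha)^{t-1-i}W_i,$$
and the squared weights sum to at most $\alpha/(2-\alpha)\le\alpha$. Apply (A.1) with $v=\alpha\bar w^2$ at $t=1,\dots,T$. Outside an event of probability at most $2|\mathcal X|T\exp(-\iota)\le\delta$,
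$$\|Z_t\|_{\rm sp}\le z:=\bar w\sqrt{2\alpha\iota}\qquad\text{for all }t\le T.$$

*Bound.* The condition $\alpha\le\alpha_*(u)$ says exactly that $Hz\le u$. So Lemma 2 applies, and (2) holds for all $t\le T$. Put $\theta:=1-\tilde\beta/2$. Bernoulli's inequality gives $\theta^{1/m}\le1-1/(2H)$, so
$$c_k\le\theta^{k/m-1}\le\theta^{-1}\Big(1-\frac1{2H}\Big)^k.$$
By the binomial formula,
$$\mathbb E[c_{N_t}]\le\theta^{-1}\Big(1-\frac{\alpha}{2H}\Big)^t\le\theta^{-1}\exp\Big(-\frac{\alpha t}{2H}\Big).$$
Substituting into (2) gives (3).

*Sample complexity.* The stated conditions on $\alpha$ and $T$ make each term of (3) at most $\varepsilon/2$ at $t=T$. Since $\iota$ is logarithmic in $T$, they can be met with $\alpha=\alpha_*(\varepsilon/2)$ and $T=\tilde O(H^3\bar w^2/\varepsilon^2)$. Each iteration uses $|\mathcal S||\mathcal A|$ transitions. ∎

### C.3 Proof of Theorem 2

Call epoch $j$ *regular* if all earlier epochs end and $e_j\le2e_0$. Condition on the history at the start of a regular epoch $j$. Generate its transitions from fresh independent lists $s'_1(x),s'_2(x),\dots$ of i.i.d. samples from $p(\cdot|x)$, with the $l$-th visit to $x$ moving to $s'_l(x)$. This does not change the law of the epoch. For the analysis only, let this chain continue forever under $\pi_{\Omega,Q_j}\ge\bar\gamma\mu$.

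*Noise.* Define
$$W_j(x):=\frac1B\sum_{l=1}^B\Omega^*(Q_j)(s'_l(x))-\big(P\,\Omega^*(Q_j)\big)(x).$$
If the epoch ends, then $Q_{j+1}\equiv\mathcal T_\Omega(Q_j)+W_j$. By (C.2) and (A.1) with $v=\bar w^2/B$,
$$\|W_j\|_{\rm sp}\le z:=\bar w\sqrt{2\iota/B},$$
except with conditional probability at most $2|\mathcal X|\exp(-\iota)$.

*Length.* Let $\ell:=\lceil(\sqrt B+\sqrt\iota)^2/q\rceil$. Fix $x$, and let $V$ count the visits to $x$ at times $m,2m,\dots,\ell m$, where the epoch starts at time $0$. By Lemma 1.(iii), each of these visits has probability at least $q$ given the history $m$ steps earlier. Successive conditioning gives $\mathbb E[\lambda^V]\le\exp(-\ell q(1-\lambda))$ for $\lambda\in(0,1)$.

Take $\lambda:=\sqrt B/(\sqrt B+\sqrt\iota)$. Markov's inequality and $\log(1/\lambda)\le1/\lambda-1$ give
$$\mathbb P(V<B)\le\lambda^{-B}\,\mathbb E[\lambda^V]\le\exp\Big(\sqrt{B\iota}-\sqrt\iota\,(\sqrt B+\sqrt\iota)\Big)=\exp(-\iota).$$
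So the epoch ends within $\ell m+1=L$ transitions, except with conditional probability at most $|\mathcal X|\exp(-\iota)$.

*Bound.* Take a union bound over $j<T$. Outside an event of probability at most $3|\mathcal X|T\exp(-\iota)\le\delta$, every regular epoch $j<T$ ends within $L$ transitions and has $\|W_j\|_{\rm sp}\le z$. We work on this good event.

The condition $B\ge B_*(u)$ says exactly that $Hz\le u$. Epoch $0$ is regular. If epochs $0,\dots,j$ are regular and $j<T$, apply Lemma 2 with $n=j+1$ and $\alpha=1$, for which $Z_{t+1}=W_t$ and $N_t=t$. It gives
$$e_{j+1}\le c_{j+1}e_0+Hz\le2e_0,$$
so epoch $j+1$ is regular. This proves the length bound for all $j<T$ and the inequalities (4) for all $j\le T$. Every epoch uses at least one transition, so $\lfloor T/L\rfloor\le J(T)\le T$.

*Sample complexity.* The stated conditions give $Hz\le\varepsilon/2$ and $\lfloor J(T)/m\rfloor\ge\tilde\beta^{-1}\log(2e_0/\varepsilon)$. Hence (4) yields $e_{J(T)}\le\varepsilon$. With $B=\lceil B_*(\varepsilon/2)\rceil\ge\iota$ we have $L=O(mB/q)$, so a sufficient budget is
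$$\tilde O(HL)=\tilde O\Big(\frac{mH^3\bar w^2}{q\,\varepsilon^2}\Big)=\tilde O\Big(\frac{m^4\bar w^2}{\tilde\beta^4\bar\gamma\eta_{\min}\varepsilon^2}\Big).\qquad∎$$
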